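\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\E}{\mathrm E}
\newcommand{\Ort}{\mathrm O}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\mf}{\mathfrak}
\newcommand{\eps}{\varepsilon}
\newcommand{\into}{\hookrightarrow}

\title{Latent Linearization of Noncompact Group Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent symmetry models write a nonlinear group action as an encoder, a linear representation and a decoder. The universal approximation theorem of Yang et al.\ covers certain free actions of compact groups and leaves noncompact groups open. We determine exactly which Lie groups with finitely many components admit universal approximation, under the added requirement that the encoder be nearly equivariant. All continuous actions can be approximated if and only if the group is a matrix group. The latent matrices can be kept bounded as the error vanishes if and only if it is a group of Euclidean motions. They can be orthogonal if and only if the identity component is a compact group times $\R^d$, and the decoder can then be linear if and only if $d\le2$. For the Lorentz group, every nontrivial action on a compact set forces the latent matrices to blow up, whatever the latent dimension.
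\end{abstract}

\section{Introduction}

Symmetries often act on observed data in a nonlinear way, while equivariant architectures expect a linear representation. Latent LieGAN (\texttt{LaLiGAN}) of \citet{yang} bridges the two by learning a decomposition
\begin{equation}\label{eq:decomp}
gx\approx\psi(\pi(g)\phi(x)),
\end{equation}
where $\phi$ and $\psi$ are neural networks and $\pi$ is a finite-dimensional representation. Their Theorem 4.1 asserts that \eqref{eq:decomp} is achievable when a compact Lie group acts smoothly and freely on a compact manifold with simply connected orbit space. Their experiments also involve scalings and Lorentz transformations, and they ask for a theory that reaches such noncompact groups.

For compact groups, classical results already remove the other hypotheses (Section~\ref{sec:related}). Noncompact groups behave differently. If a compact invariant set embeds equivariantly in a representation, then the representation is bounded on the span of that set, so the action is equicontinuous. This excludes even the pendulum on a band of energies, because its period varies with the energy. A general theory must therefore be approximate. It should also control the size of $\pi(g)$, since large latent matrices amplify every error made by the encoder.

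In this work, we show that the answer is governed by the three families of groups $\GL(N)$, $\E(N)=\R^N\rtimes\Ort(N)$ and $\Ort(N)$. Our contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:decomp} for every continuous action of a matrix Lie group with finitely many components, with exact reconstruction and a nearly equivariant encoder.
\item We give necessary and sufficient conditions on the group for this approximation to be possible with bounded latent matrices, with orthogonal ones, and with orthogonal ones and a linear decoder. These three equivalences are the main new content.
\item We prove a lower bound on the error in terms of the size of the latent matrices. It is independent of the latent dimension and of the architecture.
\end{itemize}

\section{Related Works}\label{sec:related}

\paragraph{Exact linearization.}
A smooth action of a compact Lie group on a compact manifold embeds equivariantly in an orthogonal representation \citep{mostow,palais57}. This already implies the theorem of \citet{yang}.\footnote{Their proof uses a global section of the orbit map, which does not exist for the Hopf action of the circle on $S^3$. Their statement is nevertheless true. We do not use their proof.} \citet{palais61} treats proper actions of matrix groups with finitely many orbit types, and \citet{wly} find minimal embedding dimensions for many homogeneous spaces. \citet{ka} show that a flow on a compact set embeds in a linear flow precisely when it lies in a torus action with finitely many orbit types. Each of these results restricts the action, whereas we allow all continuous actions.

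\paragraph{Approximate linearization.}
For any continuous action of a compact group, one can send a point to its orbit map and project by the Peter--Weyl theorem; see \citet{megrel}, who also surveys representations of actions on Banach spaces. The compact case of our theorem is thus essentially known. For dynamical systems, \citet{wj} construct finite-time linear approximations, \citet{giannakis} approximate measure-preserving ergodic flows by rotations, and \citet{ks} study autoencoders with nonlinear latent dynamics. We know of no earlier classification of the groups whose actions all have bounded or orthogonal latent models.

\paragraph{Sources of the techniques.}
Our constructions start from the orbit map just mentioned. The use of Stone--Weierstrass for matrix coefficients follows \citet{sussmann}, decaying weights echo the fading memory of \citet{bc}, and quadratic readouts of amplitudes come from the Koopman--von Neumann formalism \citep{koopman}. \citet{lp} showed that polynomials can fail to be dense in weighted spaces on nilpotent groups, a phenomenon related to our obstruction. The opposition between distorted subgroups and Euclidean geometry is familiar in geometric group theory \citep{ctv}. We also use an explicit case of the log-log theorem \citep{levinson}, the Carleman transform \citep[Chapter VI]{katz}, and the recurrence dichotomy of \citet{polya}.

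\section{Prediction vs Latent Equivariance}

Throughout, $G$ is a Lie group with finitely many components and $G_0$ is its identity component. We write $G\into\GL(N)$ if there is a continuous injective homomorphism for some $N$, and likewise for $\E(N)$ and $\Ort(N)$. The image need not be closed. A \emph{network} is a ReLU network with one hidden layer.

A \emph{task} consists of a continuous action of $G$ on a subset of $\R^n$, a nonempty compact data set $\M$ inside that subset, and a compact set $K\subseteq G$ containing the identity $e$. The set $\M$ need not be invariant. For compact $G$ one may take $K=G$.

Taken alone, \eqref{eq:decomp} asks for little. Given a faithful representation $\rho$, put $\phi(x)=(I,x)$ and $\pi(g)(A,x)=(\rho(g)A,x)$, and let $\psi$ approximate the continuous map $(\rho(g),x)\mapsto gx$ on $\rho(K)\times\M$. This is the familiar device of appending a clock to a dynamical system. It predicts well, but the transformed codes can lie far from all codes of data points, which is what the discriminator of \texttt{LaLiGAN} penalizes. We therefore ask for equivariance as well.

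A \emph{model} for a task is a triple $(\phi,\pi,\psi)$. Here $\pi$ is a continuous representation of $G$ on a finite-dimensional Euclidean space $Z$, the encoder $\phi:K\M\to Z$ is continuous, and the decoder $\psi:Z\to\R^n$ is $1$-Lipschitz on $\phi(K\M)\cup\pi(K)\phi(\M)$. The Lipschitz condition fixes the scale of $Z$; any Lipschitz decoder satisfies it after $\phi$ is rescaled. Define
\begin{align*}
\err&=\max\Big\{\sup_{x\in K\M}\|\psi(\phi(x))-x\|,\ \sup_{g\in K,\,x\in\M}\|\phi(gx)-\pi(g)\phi(x)\|\Big\},\\
\gain&=\sup_{g\in K}\|\pi(g)\|\ \ge1 .
\end{align*}
By the triangle inequality, \eqref{eq:decomp} holds on $K\times\M$ with error at most $2\,\err$. The gain is the largest factor by which one transformation can amplify a latent perturbation. A model is \emph{orthogonal} if every $\pi(g)$ is orthogonal. It has a \emph{linear decoder} if $\psi$ is linear with operator norm at most $1$.

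\section{Approximating Actions of Noncompact Groups}

\subsection{Classifying the Groups}

A task is \emph{solvable} if it has a sequence of models with $\err\to0$. It is solvable \emph{with bounded gain} if the gains along such a sequence are bounded. The latent dimension may grow along the sequence.

\begin{theorem}[Universal Approximation with Equivariant Encoders]\label{thm:main}
Let $G$ be a Lie group with finitely many components.
\begin{enumerate}
\item[(a)] Every task is solvable if and only if $G\into\GL(N)$.
\item[(b)] Every task is solvable with bounded gain if and only if $G\into\E(N)$. In that case one can have $\err\le\eps$ and $\gain\le1+\eps$ for any $\eps>0$.
\item[(c)] Every task is solvable by orthogonal models if and only if $G\into\Ort(N)$, or equivalently $G_0\cong C\times\R^d$ with $C$ compact.
\item[(d)] Every task is solvable by orthogonal models with linear decoders if and only if $G_0\cong C\times\R^d$ with $C$ compact and $d\le2$.
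\end{enumerate}
In each case $\phi$ and $\psi$ can be networks. In (a), (b) and (d) one can take $\phi(x)=(x,\nu(x))$ for a network $\nu$ and let $\psi$ be the projection onto the first $n$ coordinates, so that reconstruction is exact. Each ``only if'' holds already for tasks with invariant $\M$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
We encode $x$ by an approximation of its orbit map $g\mapsto gx$, on which $G$ acts by right translation. For (a), any polynomial approximation suffices, because the unwanted coordinates can be shrunk at the expense of the gain. For (b), we approximate in an $L^2$ space with a slowly decaying weight, where translations are nearly isometric. For (c) and (d), we cut off the orbit map and wrap it around a compact quotient of $G$. A linear decoder needs a cutoff of height one and small energy, which exists only when $d\le2$. A quadratic decoder can use a low, wide cutoff instead.

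For the converse of (b), a matrix group that does not inject into any $\E(N)$ contains an element $u\neq e$ that is unipotent in every representation and whose powers $u^k$ have word length $O(\sqrt{|k|})$. This bounds $(I+\pi(u))^{-1}$ in terms of the gain alone, so a model of bounded gain cannot follow two points that $u$ exchanges. Appendices~\ref{app:con} and~\ref{app:obs} contain the complete argument.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Group & (a) & (b) & (c) & (d)\\
\midrule
Compact groups, $\R$, $\R^2$, $\mathrm{SO}(2)\times\R$ & yes & yes & yes & yes\\
$\R^d$ with $d\ge3$ & yes & yes & yes & no\\
$\mathrm{SE}(2)$, $\mathrm{SE}(3)$ & yes & yes & no & no\\
Heisenberg group, $ax+b$ group, $\mathrm{SO}^+(1,3)$ & yes & no & no & no\\
Universal cover of $\mathrm{SL}(2,\R)$ & no & no & no & no\\
\bottomrule
\end{tabular}
\caption{The four levels of Theorem~\ref{thm:main} are distinct. Column (b) follows from Lemma~\ref{lem:lie} and the cases in its proof.}
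\end{table}

\subsection{Obstructions from a Single Action}

The restrictions on $G$ are not caused only by specially built examples. Any one faithful action detects them in the following sense.

\begin{theorem}\label{thm:single}
Let $G$ act continuously and faithfully on a compact set $\M\subset\R^n$, and suppose the resulting task is solvable for every $K$. Then $G\into\GL(N)$. If these tasks are solvable with bounded gain and linear decoders, then $G\into\E(N)$. If they are solvable by orthogonal models, then $G\into\Ort(N)$.
\end{theorem}

By Theorem~\ref{thm:main}, all three implications are equivalences. The next result quantifies the failure of bounded gain and allows nonlinear decoders.

\begin{theorem}[Error vs Gain]\label{thm:gain}
Consider an action of $G$ on a compact set $\M\subset\R^n$, and the statement that for some $K$ and $c>0$ every model satisfies
\begin{equation}\label{eq:lower}
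\err\ \ge\ \exp\!\big(-c\log^2(2\,\gain)\big).
\end{equation}
\begin{enumerate}
\item[(i)] If $G\into\GL(N)$ but $G$ injects into no $\E(N)$, the statement holds for some continuous action.
\item[(ii)] If $G$ is connected and semisimple without compact factors, it holds for every nontrivial continuous action.
\end{enumerate}
\end{theorem}

\subsection{Consequences for Symmetry Discovery}

\paragraph{The two conditions behind the training objective.}
Proposition 4.2 of \citet{yang} asks that $\psi\circ\phi$ be the identity on $\M$ and that $\phi(\M)$ be invariant. For invariant $\M$, the models in (a), (b) and (d) meet the first condition exactly. They meet the second approximately: $\pi(g)\phi(\M)$ is within Hausdorff distance $\err$ of $\phi(\M)$ for all $g\in K$.

\paragraph{Flows.}
Let $f_t$ be any continuous flow on a compact set $\M\subset\R^n$, possibly chaotic or with several attractors. By (d), for all $T,\eps>0$ there are a skew-symmetric matrix $L$ and a network encoder $\phi(x)=(x,\nu(x))$ with $\|\phi(f_tx)-e^{tL}\phi(x)\|\le\eps$ for $x\in\M$ and $|t|\le T$. The same holds for two commuting flows, and can fail for three.

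\paragraph{Lorentz symmetry.}
The action of $\mathrm{SO}^+(1,3)$ on the sphere of light directions is solvable by (a). By \eqref{eq:lower}, however, error $\eps<1$ requires gain at least $\frac12\exp\sqrt{c^{-1}\log(1/\eps)}$. This does not conflict with the top tagging experiment of \citet{yang}, where the group acts linearly with unbounded orbits.

\section{Discussion}

Compactness, freeness and the topology of the orbit space play no role in the expressivity of latent symmetry models. What limits them is the size of the latent matrices, which can be kept bounded for all actions exactly when the group consists of Euclidean motions.

Our results concern existence. They give no bound on the latent dimension or the width, and they do not show that training finds these models. We do not know whether the rate in \eqref{eq:lower} is sharp. We also leave open which individual actions of, say, the Heisenberg group are solvable with bounded gain and nonlinear decoders.

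\appendix

\section{Preliminaries on Lie Groups}\label{app:pre}

Let $\mf g$ be the Lie algebra of $G$ and $m$ a right Haar measure. Let $S$ be a compact symmetric neighborhood of $e$ that meets every component. It generates $G$, and we write $|g|=\min\{r\ge0:g\in S^r\}$. Word length is bounded on compact sets, so $|\exp tY|=O(1+|t|)$ for each $Y\in\mf g$, and different choices of $S$ give comparable lengths. Constants $c$ may change from line to line but never depend on a model.

Besides textbook Lie theory, we use the following results.
\begin{enumerate}
\item[(F1)] Networks are uniformly dense in the continuous maps from a compact subset of $\R^n$ to $\R^k$ \citep{leshno}.
\item[(F2)] A connected Lie group whose finite-dimensional continuous representations separate points has a faithful one \citep{goto,hoch}.
\item[(F3)] A connected Lie group is isomorphic to $C\times\R^d$ with $C$ compact if its finite-dimensional unitary representations separate points (Freudenthal--Weil; \citealp[16.4.6]{dixmier}). The same holds if it has a bi-invariant Riemannian metric \citep[Lemma 7.5]{milnor}.
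\item[(F4)] A connected Lie group for which every $\ad Y$ has purely imaginary spectrum has polynomial growth, meaning $m(S^r)=O(r^D)$ for some $D$ \citep{guiv,jenkins}. This bound passes, with the same $D$, from a closed cocompact subgroup to the ambient group \citep{guiv}.
\end{enumerate}

\begin{lemma}\label{lem:ind}
If $G_0$ injects into a group of the form $\GL(N)$, $\E(N)$ or $\Ort(N)$, then $G$ injects into a group of the same form. Moreover, $G\into\Ort(N)$ if and only if $G_0\cong C\times\R^d$.
\end{lemma}

\begin{proof}
Let $G_0$ act faithfully on $\R^N$ as given. Consider the maps $f:G\to\R^N$ with $f(hg)=hf(g)$ for $h\in G_0$. Evaluation at coset representatives identifies them with $(\R^N)^{[G:G_0]}$. Right translation permutes the factors and applies an element of $G_0$ in each, so it acts by maps of the required kind. It is faithful on $G_0$, and adding the regular representation of $G/G_0$ makes it faithful on $G$. The last claim follows from (F3), because $C\into\Ort(N)$ and $\R$ injects into a $2$-torus.
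\end{proof}

Call $X\in\mf g\setminus\{0\}$ \emph{distorted} if $d\pi(X)$ is nilpotent for every finite-dimensional representation $\pi$ of $G$, and $|\exp tX|=O(\sqrt t)$ as $t\to\infty$.

\begin{lemma}\label{lem:lie}
$G\into\E(N)$ if and only if $\mf g$ has no distorted element.
\end{lemma}

\begin{proof}
Suppose $G\into\E(N)$, and let $b(g)$ be the translation part of $g$. Its norm is subadditive, so
\begin{equation}\label{eq:lin}
\|b(g)\|\le c|g|.
\end{equation}
A distorted $X$ is nilpotent in the affine representation on $\R^{N+1}$, so its skew-symmetric part vanishes. Thus $\|b(\exp tX)\|$ grows linearly in $t$, contradicting \eqref{eq:lin}.

For the converse, we first exhibit a distorted element in three cases. Let $\mf n$ be the nilradical.

\emph{Case 1: some $\ad Y$ has an eigenvalue off the imaginary axis.} Replacing $Y$ by $-Y$ if needed, we find $X\ne0$ and $\alpha>0$ with $\|e^{s\ad Y}X\|\le ce^{-\alpha s}$ for $s\ge0$. Conjugates of $d\pi(X)$ tend to zero, so $d\pi(X)$ is nilpotent. Taking $s=\alpha^{-1}\log t$ in
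\[
\exp(tX)=\exp(-sY)\exp(te^{s\ad Y}X)\exp(sY)
\]
gives $|\exp tX|=O(\log t)$.

In the other two cases we find $Y,Y',X\in\mf g$ with
\begin{equation}\label{eq:shear}
X\ne0,\qquad[Y',X]=0,\qquad e^{j\ad Y}Y'=Y'+jX\quad(j=1,2,\dots).
\end{equation}
Such an $X$ is distorted. Indeed, $d\pi(X)$ is a limit of conjugates of $d\pi(Y')/j$, so its spectral radius is zero. Also $\exp(jY)\exp(rY')\exp(-jY)\exp(-rY')=\exp(rjX)$, and we may take $j=\lceil\sqrt t\,\rceil$ and $r=t/j$.

\emph{Case 2: $\mf g$ has a nonabelian nilpotent subalgebra.} Take a nonzero bracket $X=[Y,Y']$ in the last nonzero term of its lower central series. It commutes with $Y$ and $Y'$, so \eqref{eq:shear} holds.

\emph{Case 3: the first two cases fail, and some $\ad Y|_{\mf n}$ is not semisimple.} There are $W\ne0$ and $W'$ in $\mf n_{\mathbb C}$ with $[Y,W]=i\beta W$ and $[Y,W']=i\beta W'+W$, where $\beta$ is real. Rescale $Y$ and $W$ so that $e^{i\beta}=1$. Then $e^{j\ad Y}W'=W'+jW$. Since $\mf n$ is abelian, either the real or the imaginary parts satisfy \eqref{eq:shear}.

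Now suppose there is no distorted element, so all three cases fail. Let $\mf g=\mf s\ltimes\mf r$ be a Levi decomposition, and recall that $[\mf g,\mf r]\subseteq\mf n$. As Case 1 fails, the Killing form of $\mf s$ is negative definite, so $\mf s$ is compact. Let $\mf c$ be the centralizer of $\mf s$ in $\mf r$, and $\mf a$ a Cartan subalgebra of $\mf c$. Complete reducibility gives $\mf r=\mf c+[\mf s,\mf r]$, and the Fitting decomposition gives $\mf c=\mf a+[\mf c,\mf c]$. Hence $\mf r=\mf a+\mf n$. Both $\mf a$ and $\mf n$ are abelian, as Case 2 fails.

On $\mf n$, the algebra $\mf s$ generates a compact group. The algebra $\mf a$ acts by commuting semisimple maps with imaginary spectrum, so it generates a bounded group. The two groups commute, so they preserve a common inner product. Let $\mf n_0\subseteq\mf n$ be the subspace annihilated by $\mf s+\mf a$, let $V$ be its orthogonal complement, and put $\mf z=\mf a+\mf n_0$. Then $\mf z$ is abelian and commutes with $\mf s+\mf a$, so $\mf z\cap V\subseteq\mf n_0\cap V=0$. Therefore
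\[
\mf g=V\rtimes\mf h,\qquad\mf h=\mf s\oplus\mf z,
\]
where $\mf h$ acts on the abelian ideal $V$ by skew-symmetric maps with no common null vector except $0$.

The universal cover of $G_0$ is thus $V\rtimes\widetilde H$. If $(v,h)$ is central in it, then $v$ is fixed by $\widetilde H$, so $v=0$, and $h$ acts trivially on $V$. It follows that $G_0=V\rtimes H$, where $H$ is connected, has Lie algebra $\mf h$ and acts orthogonally on $V$. The group $H$ has a bi-invariant metric, so by (F3) it injects into a Euclidean group. So does $G_0$, through $(v,h)\mapsto((v,h|_V),h)\in\E(V)\times H$. Lemma~\ref{lem:ind} extends this to $G$.
\end{proof}

\section{Constructing the Latent Models}\label{app:con}

This appendix proves the ``if'' parts of Theorem~\ref{thm:main}. Fix a task and $\eps>0$, and choose $S\supseteq K$. It suffices to reach an error bounded by an absolute multiple of $\eps$.

Write $(\tau_hf)(g)=f(gh)$, so that $\tau_h\tau_{h'}=\tau_{hh'}$. Choose $R\ge1$ so that the closed ball of radius $R$ about $0$ contains $K\M$, and let $\kappa$ be the nearest-point projection onto that ball. Choose a compact neighborhood $U\subseteq S$ of $e$ with $\|gx-x\|\le\eps$ for all $g\in U$ and $x\in K\M$. For such $g$ and $x$ we also have $\|\kappa(gx)-x\|\le\eps$.

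\subsection{Networks and Exact Reconstruction}

In (a), (b) and (d) we construct models with linear decoders. The following lemma puts them in the stated form, preserving gain and orthogonality.

\begin{lemma}\label{lem:net}
A model with a linear decoder and $\err\le\eps$ can be replaced by one with $\err\le9\eps$, in which $\phi(x)=(x,\nu(x))$ for a network $\nu$, the decoder is the coordinate projection, and the representation is orthogonally equivalent to $\pi\oplus I_n$.
\end{lemma}

\begin{proof}
By (F1), choose a network $\phi_1$ within $\eps/(1+\gain)$ of $\phi$ on $K\M$. The model $(\phi_1,\pi,\psi)$ has error at most $2\eps$. Put $B=(I-\psi\psi^\top/2)^{1/2}$, so $\|B^{-1}\|\le\sqrt2$. With latent space $Z\oplus\R^n$, define
\[
\phi'(x)=\big(\sqrt2\,\phi_1(x),\ B^{-1}(x-\psi\phi_1(x))\big),\qquad\psi'(z,y)=\psi z/\sqrt2+By .
\]
Then $\psi'\phi'(x)=x$. For $\pi\oplus I_n$, the two components contribute at most $2\sqrt2\eps$ and $4\sqrt2\eps$ to the equivariance error. Since $\psi'\psi'^\top=I$, the map $\psi'$ is the projection onto the first $n$ coordinates in a suitable orthonormal basis. Linear maps are networks, so $\phi'$ and $\psi'$ are networks.
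\end{proof}

\subsection{Matrix Groups: Part (a)}

Let $\rho$ be a faithful representation. By Stone--Weierstrass there is an $\R^n$-valued polynomial $F(g,x)$ in the entries of $\rho(g)$ and $x$ with $\|F(g,x)-gx\|\le\eps$ on $K\times K\M$. Let $Z$ be the space of maps $G\to\R^n$ that are polynomials of degree at most $\deg F$ in the entries of $\rho(g)$. It is finite-dimensional and $\tau$-invariant. Put
\[
\phi(x)=F(\cdot,x),\qquad\pi=\tau|_Z,\qquad\psi f=f(e).
\]
The reconstruction error is at most $\eps$. For $h\in K$ and $x\in\M$, the residuals $f=\phi(hx)-\pi(h)\phi(x)$ form a compact subset of $Z$, and $\|f(e)\|=\|F(e,hx)-F(h,x)\|\le2\eps$. Take any Euclidean norm $\|\cdot\|_0$ on $Z$ and set $\|f\|^2=\|f(e)\|^2+t^2\|f\|_0^2$. Then $\|\psi\|\le1$, and $\err\le3\eps$ for small $t>0$. \qed

\subsection{Euclidean Groups: Part (b)}

Let $\iota:G\to\E(N)\subset\GL(N+1)$ be continuous and injective. On the Lie algebra of $\E(N)$, each $\ad Y$ is block triangular with skew-symmetric diagonal blocks. Its spectrum is therefore imaginary, and the same holds on the subalgebra $\mf g$. By (F4), $G$ has polynomial growth.

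Put $\delta=2\log(1+\eps)$ and $d\mu=e^{-\delta|g|}dm$, a finite measure of full support. On $\mathcal H=L^2(\mu;\R^n)$ we have, for $h\in S$,
\begin{equation}\label{eq:weight}
\|\tau_hf\|^2=\int\|f(g)\|^2e^{-\delta|gh^{-1}|}\,dm(g)\le(1+\eps)^2\|f\|^2 .
\end{equation}

Let $Z_j$ consist of the $\R^n$-valued polynomials of degree at most $j$ in the entries of $\iota(g)$. These spaces are finite-dimensional and $\tau$-invariant. By \eqref{eq:lin} and polynomial growth, $\int e^{2\sigma\|\iota(g)\|}d\mu<\infty$ for some $\sigma>0$, so $Z_j\subset\mathcal H$.

We claim that $\bigcup_jZ_j$ is dense. Let a scalar function $f\in L^2(\mu)$ be orthogonal to all polynomials in $\iota(g)$. By Cauchy--Schwarz, the signed measure $\iota_*(f\mu)$ has an exponential moment. Its Fourier transform is therefore holomorphic in a tube around the real space, and all its derivatives vanish at $0$. Hence $\iota_*(f\mu)=0$. As $\iota$ is injective, $\int_Af\,d\mu=\iota_*(f\mu)(\iota(A))=0$ for every compact $A\subseteq G$. So $f=0$, which proves the claim.

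Define
\[
\Phi(x)(g)=\kappa(gx),\qquad\Psi f=\frac1{\mu(U)}\int_Uf\,d\mu,\qquad\ell=\|\Psi\|=\mu(U)^{-1/2}.
\]
The map $\Phi:K\M\to\mathcal H$ is continuous by dominated convergence. It satisfies $\Phi(hx)=\tau_h\Phi(x)$ and $\|\Psi\Phi(x)-x\|\le\eps$. Let $P_j$ be the orthogonal projection onto $Z_j$. Since $\Phi(K\M)$ is compact, $\delta_j=\sup_{K\M}\|P_j\Phi-\Phi\|\to0$. By \eqref{eq:weight}, the model $(\ell P_j\Phi,\ \tau|_{Z_j},\ \Psi/\ell)$ has gain at most $1+\eps$, reconstruction error at most $\eps+\ell\delta_j$, and equivariance error at most $(2+\eps)\ell\delta_j$. Take $j$ large. \qed

\subsection{Orthogonal Models: Parts (c) and (d)}

Let $G_0=C\times\R^d$. The modular function of $G$ is trivial on $G_0$, so it has finite image and is trivial. Thus $m$ is bi-invariant. The subgroup $\Z^d$ is cocompact, so $m(S^r)\le cr^d$ for $r\geq1$ by (F4). Norms of functions on $G$ are now taken in $L^2(m)$.

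\begin{lemma}\label{lem:wrap}
Let $\Phi:K\M\to L^2(G;\R^q)$ be continuous, with all values supported in one compact set $F$. Suppose $\|\Phi(hx)-\tau_h\Phi(x)\|\le\eta$ for $h\in K$ and $x\in\M$. For every $\delta>0$ there are a finite-dimensional orthogonal representation $(\pi,Z)$, a continuous $\phi:K\M\to Z$ with equivariance error at most $\eta$, and a linear contraction $Q:Z\to L^2(G;\R^q)$, such that
\[
\|\phi(x)\|\le\|\Phi(x)\|,\qquad\|Q\phi(x)-\Phi(x)\|\le\delta\qquad(x\in K\M).
\]
\end{lemma}

\begin{proof}
All the functions $\Phi(x)$ and $\tau_h\Phi(x)$, $h\in K$, are supported in $F'=FK^{-1}$. Choose $t$ so large that $\Lambda=t\Z^d$ meets $F'F'^{-1}$ only in $e$. The periodization $Jf(\Lambda g)=\sum_{\lambda\in\Lambda}f(\lambda g)$ commutes with right translations. It restricts to an isometry from $L^2(F';\R^q)$ into $L^2(\Lambda\backslash G;\R^q)$, whose adjoint we denote by $J^*$.

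The space $\Lambda\backslash G$ is a finite union of $G_0$-orbits $(g^{-1}\Lambda g)\backslash G_0$. Each is a compact group, because $g^{-1}\Lambda g$ is central and cocompact in $G_0$. By Peter--Weyl, the vectors whose $G_0$-translates span a finite-dimensional space are dense. Their $G$-translates also span a finite-dimensional space, since $G/G_0$ is finite. So there is a finite-dimensional $G$-invariant subspace $Z$ whose orthogonal projection $P$ moves each point of the compact set $J\Phi(K\M)$ by at most $\delta$. Right translations are orthogonal and commute with $P$. Let $\pi$ be their restriction to $Z$, and take $\phi=PJ\Phi$ and $Q=J^*|_Z$.
\end{proof}

\paragraph{Part (d).}
Let $d\le2$. For an integer $L\ge2$ put
\[
w(g)=\max\Big\{0,\ 1-\frac{\log\max(|g|,1)}{\log L}\Big\}.
\]
This function has compact support and equals $1$ on $S$. For $h\in S$, the difference $|w(gh)-w(g)|$ vanishes unless $1\le|g|\le L$, and is then at most $2/(|g|\log L)$. Summing over dyadic shells gives
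\[
\|\tau_hw-w\|^2\le\frac4{\log^2L}\sum_{0\le j\le\log_2L}4^{-j}\,m\big(S^{2^{j+1}}\big)\le\frac c{\log L}.
\]
Put $\Phi(x)(g)=w(g)\kappa(gx)$ and $\Psi f=m(U)^{-1}\int_Uf\,dm$. Then $\|\Psi\Phi(x)-x\|\le\eps$, and $\ell=\|\Psi\|$ does not depend on $L$. Moreover,
\[
\big(\tau_h\Phi(x)-\Phi(hx)\big)(g)=\big(w(gh)-w(g)\big)\kappa(ghx).
\]
This has norm at most $R\|\tau_hw-w\|$, which is at most $\eps/\ell$ for large $L$. Apply Lemma~\ref{lem:wrap} with $\eta=\delta=\eps/\ell$. The model $(\ell\phi,\pi,\Psi Q/\ell)$ is orthogonal, has a linear decoder, and has $\err\le\eps$. \qed

\paragraph{Part (c).}
Let $d$ be arbitrary. Polynomial growth gives an $r\geq1$ with $2(m(S^{r+1})/m(S^r)-1)\le(\eps/R)^2$. Put $F=S^r$ and $w=m(F)^{-1/2}\mathbf 1_F$. Then $\|w\|=1$ and $\|\tau_hw-w\|\le\eps/R$ for $h\in S$.

By uniform continuity, the compact set $FK\M$ has a finite open cover by sets $O_i\ni y_i$, $1\le i\le q$, such that $\|g^{-1}y-g^{-1}y_i\|\le\eps$ for $y\in O_i$ and $g\in F$. Take a subordinate partition of unity $(\chi_i)$ and put $\Theta=(\sqrt{\chi_i})_{i}$, a unit vector at each point of $FK\M$. Extend $\Theta$ by zero elsewhere. Define
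\[
\Phi(x)(g)=w(g)\Theta(gx),\qquad\Psi(f)=\int_F\sum_{i=1}^qf_i(g)^2\,\kappa(g^{-1}y_i)\,dm(g).
\]
On $K\M$ the map $\Phi$ is continuous with $\|\Phi(x)\|=1$. As in part (d), its equivariance error is at most $\eps/R$. The point $\Psi(\Phi(x))$ is an average of points $\kappa(g^{-1}y_i)$ with $gx\in O_i$, so it lies within $\eps$ of $x$. Finally,
\[
\|\Psi(f)-\Psi(f')\|\le R\,\|f+f'\|\,\|f-f'\|,
\]
so $\Psi$ is $4R$-Lipschitz on the ball of radius $2$, however large $F$ and $q$ are.

Apply Lemma~\ref{lem:wrap} with $\eta=\delta=\eps/R$, and replace $\phi$ by a network $\phi_1$ within $\min(1,\eps/R)$ of it. Then $\|\phi_1\|\le2$ on $K\M$, the equivariance error is at most $3\eps/R$, and $\|\Psi(Q\phi_1(x))-x\|\le9\eps$.

Each coordinate of $\Psi\circ Q$ is a quadratic form on $Z$, hence a finite sum $\sum_j\lambda_j\langle v_j,z\rangle^2$ with unit vectors $v_j$. Replace the square by its piecewise linear interpolant on a fine grid in $[-2,2]$. The interpolation error tends to zero in both supremum norm and Lipschitz constant. This yields a network $\psi_1$ that is $5R$-Lipschitz and within $\eps$ of $\Psi\circ Q$ on the ball of radius $2$. The orthogonal model $(5R\phi_1,\ \pi,\ \psi_1(\cdot/(5R)))$ has $\err\le15\eps$. \qed

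\section{Obstructions to Latent Linearization}\label{app:obs}

We use the following construction twice. For a discrete subgroup $\Lambda\le G$, embed the manifold $G/\Lambda$ properly in some $\R^q$ by Whitney's theorem, and add the point at infinity. This gives a compact set $(G/\Lambda)^+$ in the unit sphere of $\R^{q+1}$. Left translation extends to a continuous action on it that fixes the added point.

\subsection{Polynomials of Slow Growth}

For a sequence $(p_k)_{k\in\Z}$ of subexponential growth in a finite-dimensional complex normed space, define its Carleman transform
\[
\hat p(\lambda)=\sum_{k\ge0}p_k\lambda^k\quad(|\lambda|<1),\qquad\hat p(\lambda)=-\sum_{k<0}p_k\lambda^k\quad(|\lambda|>1).
\]
If $p_k=P(k)$ for a polynomial $P$, both series equal $P(\lambda\frac d{d\lambda})\frac1{1-\lambda}$. In that case $\hat p$ is holomorphic on $\mathbb C\setminus\{1\}$. The next bound does not depend on the degree of $P$ or on the dimension.

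\begin{lemma}\label{lem:poly}
Let $p_k$ be polynomial in $k$ with $\|p_k\|\le e^{a\sqrt{|k|}}$ for all $k\in\Z$, where $a\ge0$. For real $\theta,s$ with $0<s<|\theta|\le\pi$ and complex $w$ with $|w|\le1/2$,
\[
\|\hat p(e^{i\theta+sw})\|\le\exp\big((3a^2+11)/s\big).
\]
In particular, $\|\hat p(-1)\|\le e^{a^2+4}$.
\end{lemma}

\begin{proof}
The function $F(w)=\hat p(e^{i\theta+sw})$ is holomorphic near the square $\Omega=\{|\mathrm{Re}\,w|+|\mathrm{Im}\,w|\le1\}$. Put $t=|\mathrm{Re}\,w|$ and $B=a^2/2+2$. For $t>0$, the inequality $a\sqrt k\le a^2/(2st)+stk/2$ gives
\[
\|F(w)\|\le\sum_{k\ge0}e^{a\sqrt k-stk}\le e^{a^2/(2st)}\Big(1+\frac2{st}\Big)\le e^{B/(st)}.
\]
On $\partial\Omega\setminus\{\pm i\}$ we have $1+w^2=2t(1\pm i(1-t))$, so $\mathrm{Re}\,(1+w^2)^{-1}\ge1/(4t)$. Hence
\[
F(w)\exp\Big(-\frac{4B}{s(1+w^2)}\Big)
\]
has norm at most $1$ there. It is bounded inside $\Omega$, because $\mathrm{Re}(1+w^2)\ge0$. The maximum principle for bounded holomorphic functions allows finitely many exceptional boundary points, so the norm is at most $1$ inside $\Omega$. For $|w|\le1/2$ we have $|1+w^2|^{-1}\le4/3$, and $16B/3\le3a^2+11$. For the last claim take $\theta=\pi$, $s=3$ and $w=0$.
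\end{proof}

Suppose now that $G\into\GL(N)$ but $G$ injects into no $\E(N)$. Lemma~\ref{lem:lie} gives a distorted $X$. The element $u=\exp X$ satisfies
\begin{equation}\label{eq:u}
\pi(u)^k\text{ is polynomial in }k\text{ for every }\pi,\qquad|u^k|\le c\sqrt{|k|}\quad(k\in\Z).
\end{equation}
In a faithful representation this polynomial is nonconstant, so $u$ generates an infinite discrete subgroup.

\subsection{Proof of Theorem~\ref{thm:gain}}

Write $\eps=\err$ and $\Gamma=\gain$. Since $\log(2\Gamma)\ge\log2$, constant factors can be absorbed into the constant $c$ in \eqref{eq:lower}.

\paragraph{Part (i).}
Take $u$ as in \eqref{eq:u}, and let $\Lambda=\langle u^2\rangle$, $\M=(G/\Lambda)^+$ and $K=S\cup\{u\}$. The element $u$ exchanges the distinct points $x_0=\Lambda$ and $x_1=u\Lambda$. Given a model, put $T=\pi(u)$ and $v=\phi(x_0)-\phi(x_1)$. Equivariance at $x_0$ and $x_1$ gives $\|(I+T)v\|\le2\eps$.

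By \eqref{eq:u}, the sequence $p_k=T^k$ satisfies Lemma~\ref{lem:poly} with $a=c\log\Gamma$. Its transform is $(I-\lambda T)^{-1}$, so $\|(I+T)^{-1}\|\le e^{a^2+4}$. Therefore
\[
\|x_0-x_1\|\le2\eps+\|v\|\le2\eps\big(1+e^{a^2+4}\big),
\]
which is \eqref{eq:lower}. \qed

\paragraph{Part (ii).}
The neutral elements $H$ of $\mf{sl}_2(\R)$-triples span an ideal of $\mf g$, because they form an $\mathrm{Ad}$-invariant set. Every noncompact simple ideal contains such a triple, so they span $\mf g$, and their one-parameter groups generate $G$. Hence some $b=\exp(tH)$ with $t>0$ moves some point $x\in\M$. Take $K=\{e,b\}$.

By the representation theory of $\mf{sl}_2$, the matrix $A=\pi(b)$ is diagonalizable, and its eigenvalues are $\lambda_j=e^{tj}$ for a symmetric set of integers $j$. These satisfy $|j|\le D:=\lfloor t^{-1}\log\Gamma\rfloor$. So $r(A)=0$, where $r(\lambda)=\prod_{|j|\le D}(\lambda-\lambda_j)$.

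The sequence $v_k=\phi(b^kx)$ lies in $\ell^\infty(\Z;Z)$. Let $\sigma$ be the shift, $(\sigma v)_k=v_{k+1}$. It commutes with $A$, and $\|(\sigma-A)v\|_\infty\le\eps$. Telescoping gives
\[
r(\sigma)=r(\sigma)-r(A)=\sum_{|i|\le D}\ \prod_{-D\le j<i}(\sigma-\lambda_j)\prod_{i<j\le D}(A-\lambda_j)\ (\sigma-A).
\]
Thus $\|r(\sigma)v\|_\infty\le(2D+1)(2\Gamma)^{2D}\eps$. Since $\sigma$ is an invertible isometry, $\|(\sigma-\lambda_j)^{-1}\|\le(1-e^{-t})^{-1}$ for $j\ne0$. Removing these $2D$ factors from $r(\sigma)$ leaves $\sigma-1$, so
\[
\|bx-x\|\le2\eps+\|v_1-v_0\|\le\eps\Big[2+(2D+1)\Big(\frac{2\Gamma}{1-e^{-t}}\Big)^{2D}\Big].
\]
As $D\le t^{-1}\log\Gamma$, this is \eqref{eq:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

If $g\in K$ and $\pi(g)=I$, then $\|gx-x\|\le3\,\err$ for all $x\in\M$. The action is faithful, so the representations used by the models separate the points of $G$. The first and third claims now follow from (F2), (F3) and Lemma~\ref{lem:ind}.

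For the second claim, suppose $G$ injects into no $\E(N)$, and take $u$ as in \eqref{eq:u}. For $K=S$, take models with linear decoders, gains at most $\Gamma$ and errors $\eps_j\to0$. Write $g$ as a product of $r=|g|$ elements of $S$ and apply equivariance $r$ times. This gives
\[
\|\psi_j\pi_j(g)\phi_j(x)-gx\|\le\eps_j(1+r\Gamma^r)\le\eps_j(2\Gamma)^r .
\]
Fix $x\in\M$, and put $y_k=u^kx$ and $p^{(j)}_k=\psi_j\pi_j(u)^k\phi_j(x)$. The sequence $y$ is bounded and each $p^{(j)}$ is polynomial. By \eqref{eq:u}, $\|p^{(j)}_k-y_k\|\le\eps_je^{a\sqrt{|k|}}$ with $a$ independent of $j$.

It follows that $\hat p^{(j)}\to\hat y$ locally uniformly off the unit circle. Lemma~\ref{lem:poly}, applied to a fixed multiple of $p^{(j)}$, shows that these transforms are also uniformly bounded near each point of the circle other than $1$. By Montel's theorem, $\hat y$ extends holomorphically to $\mathbb C\setminus\{1\}$. Consequently
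\[
\sum_{k\in\Z}y_kr^{|k|}e^{ik\theta}=\hat y(re^{i\theta})-\hat y(r^{-1}e^{i\theta})\longrightarrow0\qquad(r\uparrow1),
\]
locally uniformly for $e^{i\theta}\ne1$. The distribution on the circle with Fourier coefficients $y_k$ is thus supported at $1$. It is a finite combination of derivatives of the point mass, so $y_k$ is polynomial in $k$. Being bounded, it is constant. Hence $ux=x$ for every $x\in\M$, contradicting faithfulness. \qed

\subsection{Linear Decoders for Three Commuting Flows}

\begin{proposition}\label{prop:three}
Let $G_0\cong C\times\R^d$ with $d\ge3$. There are a smooth action on a closed manifold $\M\subset\R^n$, a finite set $K$ and $\eps_0>0$ such that every orthogonal model with a linear decoder has $\err\ge\eps_0$.
\end{proposition}

\begin{proof}
Let $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and let $k\in\Z^3$ act on $\mathbb T=(\R^2/\Z^2)^3$ by $(A^{k_1},A^{k_2},A^{k_3})$. This preserves the Haar probability measure $dx$. Put
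\[
f(x^1,x^2,x^3)=\prod_{i=1}^3\sqrt2\cos(2\pi x^i_1).
\]
No nonzero power of $A$ has eigenvalue $\pm1$, so the functions $x\mapsto f(kx)$, $k\in\Z^3$, are orthonormal.

Let the cocompact lattice $\Z^d\le G$ act on $\mathbb T$ through its first three coordinates, and let $\M=G\times_{\Z^d}\mathbb T$ be the suspension. It is a closed $G$-manifold containing $\mathbb T$ as a fiber, on which $\Z^3\le G$ acts as above. Embed $\M$ smoothly in some $\R^n$, with a smooth extension of $f$ as the first coordinate. Let $K$ consist of $e$ and the generators $e_1,e_2,e_3$ of $\Z^3$.

Given an orthogonal model with a linear decoder and error $\eps$, define
\[
a(k)=\pi(k)^{-1}\int_{\mathbb T}\phi(kx)f(x)\,dx,\qquad r_i(x)=\phi(e_ix)-\pi(e_i)\phi(x).
\]
Orthogonality of $\pi$ gives $\|a(k+e_i)-a(k)\|=\|\int r_i(kx)f(x)\,dx\|$. After a change of variables, Bessel's inequality in each latent coordinate gives $a\in\ell^2(\Z^3;Z)$ and
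\[
\sum_{i=1}^3\sum_{k\in\Z^3}\|a(k+e_i)-a(k)\|^2\le\sum_{i=1}^3\int_{\mathbb T}\|r_i\|^2\,dx\le3\eps^2 .
\]
Let $\tilde a$ be the Fourier series of $a$, and $\Delta(\theta)=\sum_{j=1}^3|e^{i\theta_j}-1|^2$. Integrals over $\theta\in[-\pi,\pi]^3$ are taken with total mass one. Since $\Delta(\theta)$ is comparable to $\|\theta\|^2$ and the dimension is three, $W=\int\Delta^{-1}$ is finite. By Cauchy--Schwarz and Parseval,
\[
\|a(0)\|^2\le\Big(\int\|\tilde a\|\Big)^2\le W\int\Delta\,\|\tilde a\|^2\le3W\eps^2 .
\]
On the other hand, the first coordinate $\psi_1$ of the decoder has norm at most $1$, and $|\psi_1\phi-f|\le\eps$ on $\mathbb T$. So
\[
\|a(0)\|\ge\psi_1a(0)=\int_{\mathbb T}(\psi_1\phi)f\,dx\ge1-\eps .
\]
Hence $\eps\ge(1+\sqrt{3W})^{-1}$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

Appendix~\ref{app:con} proves sufficiency and the claims about networks. For necessity in (a) and (c), apply Theorem~\ref{thm:single} to the faithful action of $G$ on $(G/\{e\})^+$. The two conditions in (c) agree by Lemma~\ref{lem:ind}. For (b), part (a) gives $G\into\GL(N)$, and Theorem~\ref{thm:gain}(i) then forces $G\into\E(N)$. For (d), part (c) gives $G_0\cong C\times\R^d$, and Proposition~\ref{prop:three} forces $d\le2$. All the data sets used here are compact and invariant. \qed

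\end{document}
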